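\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\dist}{\mathrm{dist}}
\title{Near-Optimal Explainable $k$-Means with Several Features per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Charikar and Hu (SODA 2022) showed that clustering $d$-dimensional data by a $k$-leaf decision tree raises the $k$-means cost by a worst-case factor of $k^{1-2/d}$, up to logarithms, when each node thresholds one feature. We ask how much of this price disappears when each node may read $r$ features.

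For every fixed $r\ge2$ and every fixed $d\ge d_0(r)=O(r^2)$, we show that the price is
\[
k^{1-(r+1)/d}
\]
up to a poly-logarithmic factor in $k$. For bivariate trees this covers all $d\ge6$. The upper bound is attained by an efficient algorithm whose tests are conjunctions of $r$ interval conditions. The lower bound holds for every $d\ge r+2$, even when the tests are arbitrary functions of $r$ features. In particular, the price is still polynomial when nodes read all but two of the features. We complement this by showing that it is $k^{o(1)}$ when they read all but one.
\end{abstract}

\section{Introduction}
A decision tree explains a clustering by reducing each assignment to a sequence of simple questions. In the model of Dasgupta, Frost, Moshkovitz, and Rashtchian \cite{DFMR}, the tree has one leaf per cluster, and each question compares one feature with a threshold. The \emph{price of explainability} is the worst-case ratio between the cost of the best such tree and the cost of the best unrestricted clustering.

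For $k$-means this price is high. It lies between $\Omega(k)$ \cite{EMN,GJPS} and $O(k\log\log k)$ \cite{GPSY} in general. In $d$ dimensions, Charikar and Hu \cite{CH} determined it to be $k^{1-2/d}$ up to logarithms. Their theorem makes the plane exceptional: the price is poly-logarithmic for $d=2$ and polynomial from $d=3$ on.

One may suspect that the questions are simply too weak. A condition such as ``age between 30 and 40, and income between 50 and 70'' is easy to read, and any test on two features can be drawn in a scatter plot. Nodes with several features were suggested in \cite{DFMR} and have been studied experimentally \cite{GC,KC}. The lower bounds above are built to block cuts along a single coordinate, so they do not apply to such nodes. They leave open whether two features per node already remove the polynomial price, and whether it helps to combine the features in a complicated way.

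\paragraph{Our results.}
Call a decision tree an \emph{$r$-tree} if each test is an arbitrary function of at most $r$ coordinates. Call it an \emph{$r$-box tree} if each test is a conjunction of at most $r$ interval conditions. Let
\[
d_0(r)=4+(r-1)(\lceil r/2\rceil+1),\qquad\text{so that } d_0(2)=6,\quad d_0(3)=10,\quad d_0(4)=13 .
\]
Our main result is that, for fixed $r\ge 2$ and fixed $d\ge d_0(r)$, the price for both kinds of trees is $k^{1-(r+1)/d}$ up to poly-logarithmic factors (Theorems~\ref{thm:ub} and~\ref{thm:lb}). Setting $r=1$ in this formula gives the exponent of \cite{CH}. Each additional feature per node therefore saves a factor $k^{1/d}$, and no way of combining the features improves on a conjunction by more than logarithms.

The lower bound holds for all $d\ge r+2$, and it applies in particular to hyperplanes with $r$ nonzero coefficients. At $r=d-2$ it is still $k^{1/d}/\polylog(k)$. At $r=d-1$ we give an algorithm with ratio $(\log k)^{O(\log\log k)}$ (Theorem~\ref{thm:one}). Together with the case $r=1$ from \cite{CH}, this shows that in every fixed dimension \emph{the price for $r$-trees is polynomial in $k$ if and only if $r\le d-2$}. The behavior of the plane is thus the first case of a general phenomenon: a node can afford to miss one feature, but not two.

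Our upper bounds treat $d$ as a constant, and the powers of $\log k$ depend on it. In the range $r+2\le d<d_0(r)$ we determine the exponent only for some values of $d$ (see Corollary~\ref{cor:all}).

\paragraph{Technical overview.}
As in \cite{DFMR,CH}, we start from given centroids and separate them recursively. We borrow from \cite{CH} the idea of forbidding cuts that would send a point far away, and of using volume to show that few cuts are forbidden. As in \cite{MS,GJPS,EMN}, our trees are random and depend only on the centroids.

Suppose that the centroids have diameter $L$ and that we aim for ratio $U$. A random hyperplane separates a point from a centroid at distance $\rho$ with probability about $\rho/L$. We can therefore afford to move the point by $Q$ only if $\rho\ge Q^2/(UL)$. Once $U\ll k^{1-2/d}$, this requirement may forbid every axis-parallel hyperplane. We choose a hyperplane anyway, but first remove the centroids near it with small boxes, which we call \emph{plates}. A plate constrains the coordinate of the hyperplane and $r-1$ others. Each plate has its own radius, which has to avoid only the centroids near that plate.

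Two difficulties remain. First, the centroids may be crowded in the $r-1$ coordinates we chose. We therefore use several disjoint sets of coordinates at once, and let each centroid be removed through a set in which it is least crowded. Second, the substitute centroid of a point must stay with it through all other tests. We give each plate a short random list of candidate radii, and require a substitute that is valid for all candidates of the other nearby plates. The radii can then be selected separately. To keep the number of resulting constraints small, we set aside three coordinates in which plates are not subdivided.

In the lower bound, clusters are short segments on the edges of a grid, arranged so that every $r$-dimensional projection is connected. A tree might break a few clusters, use the gaps to split off others for free, and so open further gaps in other projections. We show that this cascade dies out unless about $k^{(r-1)/d}$ clusters are broken. The set that survives is analogous to the mutually connected component of interdependent networks \cite{BPPSH}.

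\paragraph{Related work.}
Dimension-dependent bounds for threshold trees were first given by Laber and Murtinho \cite{LM}. Another way to lower the price is to allow more than $k$ leaves \cite{FMR,MS2}; our trees have at most $k$. Richer tests have been explored in the form of sparse oblique clustering trees \cite{GC}, bivariate trees \cite{KC}, and trees that branch on shape functions \cite{UC}. We know of no earlier dimension-dependent bounds on the price for $r\ge2$, other than the upper bounds inherited from $r=1$. Carving out boxes is familiar from balanced box-decomposition trees \cite{AMNSW}, and our rule for the sizes of plates is a Calder\'on--Zygmund stopping rule.

\paragraph{Paper organization.}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:one} treats the simpler case $r=d-1$, and Section~\ref{sec:ub} proves the main upper bound. Section~\ref{sec:lb} contains the lower bound. Two elementary claims appear in Appendix~\ref{sec:help}.

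\section{Preliminaries}\label{sec:pre}
We write $x(j)$ for a coordinate of $x\in\R^d$, and $x_S$ for its projection to the coordinates $S\subseteq[d]$. Norms, distances and diameters refer to $\ell_\infty$ unless marked otherwise.

A decision tree is a binary tree with a yes/no test at each internal node. Different nodes may read different coordinates. The cost of a tree on a finite data set is the sum of squared Euclidean distances from each point to the mean of its leaf. Its \emph{competitive ratio} is this cost divided by the optimal $k$-means cost.

Let $Y\subseteq\R^d$ be a set of at most $k$ centroids. A tree $T$ \emph{separates} $Y$ if every leaf receives exactly one centroid. In that case $T(x)$ denotes the centroid in the leaf of $x$. A random tree that separates $Y$ has \emph{stretch} $\alpha$ if
\[
\E\|x-T(x)\|^2\le\alpha\|x-y\|^2\qquad\text{for all }x\in\R^d,\ y\in Y.
\]
If $Y$ comes from a constant-factor approximation for $k$-means \cite{KMNPSW}, such a tree has expected competitive ratio $O(d\alpha)$.

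In Sections~\ref{sec:one} and~\ref{sec:ub}, constants may depend on $d$. Since $k$ is only an upper bound on $|Y|$, we may assume that it exceeds any given constant. We write $A\lesssim A'$ if $A\le(\log k)^{O(1)}A'$. A number is \emph{dyadic} if it is an integer power of two.

\section{Explainable $k$-means with $d-1$ features per node}\label{sec:one}
\begin{theorem}\label{thm:one}
Fix $d\ge2$. A randomized poly-time algorithm takes at most $k$ centroids in $\R^d$ and outputs a separating $(d-1)$-tree with stretch $(\log k)^{O(\log\log k)}$.
\end{theorem}

\subsection{Making a single cut}
Let the centroids $Y'$ at a node have diameter $L>0$, attained in coordinate $j$. Translate them so that $y(j)$ ranges from $0$ to $L$. Let $\pi$ be the projection that deletes one coordinate other than $j$, and let $\delta=c/\log k$ for a small constant $c$.

We define \emph{groups} $G\subseteq Y'$ with radii $\rho_G$. For each $q=L/2^i$ with $0\le i\le\lceil\log_2(4k)\rceil$, the centroids in an occupied cell of the grid of side $q$ form a group of radius $\delta q^2/L$. In addition, each centroid is a group of radius $L/(16k)$. Let $N_G\subseteq\R^{d-1}$ be the closed $\rho_G$-neighborhood of $\pi G$.

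\begin{lemma}\label{lm:phi}
We can construct in poly-time a $1$-Lipschitz function $\phi:\R^{d-1}\to\R$ such that:
\begin{enumerate}
\item $\min_{\pi G}\phi\le\phi(z)\le\max_{\pi G}\phi$ for every group $G$ and every $z\in N_G$;
\item $\phi(z)\le\max\{z(j),0\}$ for all $z$, and $\phi(z)\ge L/4$ when $z(j)\ge L/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $\phi=\dist(\cdot,H)$, where $H=\{z:z(j)\le0\}$. To \emph{add a set $A$ at time $\tau$} means to replace $\phi$ by $\min\{\phi,\tau+\dist(\cdot,A)\}$. Each group has two events, whose times are computed from the current $\phi$.
\begin{itemize}
\item The first has time $\min_{N_G}\phi$. It adds one point of $\pi G$ within $\rho_G$ of a minimizer.
\item The second has time $\max_{\pi G}\phi$. It adds $N_G$.
\end{itemize}
Execute each event once, always taking a pending event of smallest time. The function stays $1$-Lipschitz and never increases. It is a minimum of polynomially many shifted distances to boxes, so all steps take poly-time.

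An addition at time $\tau$ does not change $\min\{\phi,\tau\}$. Hence all later events have time at least $\tau$, and $\min\{\phi,\tau\}$ never changes again. If the first event of $G$ occurs at time $\tau$, the final function is thus at least $\tau$ on $N_G$ and at most $\tau$ somewhere on $\pi G$. If the second occurs at time $\tau$, the final function is at most $\tau$ on $N_G$ and at least $\tau$ somewhere on $\pi G$. This proves Item 1.

Every $z$ is joined to $H$ by a polygonal path consisting of \emph{walks} of total length at most $\phi(z)$ and at most one \emph{jump} per executed event, where a jump for $G$ has length at most $\rho_G$ and an endpoint in $\pi G$. This follows by induction on the events. If adding $A$ at time $\tau$ lowers $\phi(z)$, walk to the nearest point of $A$, jump to a point whose old value is at most $\tau$, and follow the old path from there.

Suppose $z(j)\ge L/2$, so that the path has length $\lambda\ge L/2$. It meets $O(\lambda/q)$ cells of the grid of side $q$ in $\R^{d-1}$, and $O(L/q)$ groups of that grid project into each cell. Their jumps have total length $O(\delta\lambda)$. The singleton groups contribute at most $L/8\le\lambda/4$. For small $c$, all jumps together have length at most $\lambda/2$, and so $\phi(z)\ge\lambda/2\ge L/4$.
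\end{proof}

\subsection{Building a decision tree}
\begin{proof}[Proof of Theorem~\ref{thm:one}]
At each node, test whether $\phi(\pi x)\le\theta$, with $\theta$ uniform in $(L/8,L/4)$. By Item 2 of Lemma~\ref{lm:phi}, both children receive centroids, and in each child their extent in coordinate $j$ is at most $7L/8$. The diameter therefore shrinks by a factor $7/8$ every $d$ levels.

Fix $x$. Along its path we maintain a centroid $y$ of the current node and a bound $\rho\ge\|x-y\|$, starting with any $y\in Y$ and $\rho_0=\|x-y\|$. We stop when $L\le2\rho$, since then $\|x-T(x)\|\le3\rho$. Before that, a test separates $x$ from $y$ with probability at most $8\rho/L$. By Item 1 for the singleton $\{y\}$, it can do so only if $L<16k\rho$.

Suppose it does. If $\rho\le\delta L$, take the finest grid with $\delta q^2/L\ge\rho$. It has $q\le2\sqrt{\rho L/\delta}$, and by Item 1 the group of $y$ in this grid has a member on the side of $x$. If $\rho>\delta L$, take any centroid on the side of $x$. In both cases we may continue with the new centroid and the bound $\rho'=3\sqrt{\rho L/\delta}$.

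Since $L/\rho'\le\sqrt{L/\rho}$, there are $O(\log\log k)$ such updates. Let $\rho_i$ be the bound after update $i$, or $0$ if that update does not occur. Only $O(\log k)$ nodes on the path have $2\rho_i<L<16k\rho_i$. Each contributes at most $(8\rho_i/L)(9\rho_iL/\delta)$ to the conditional expectation of $\rho_{i+1}^2$. Thus $\E\rho_{i+1}^2\le O(\log^2k)\,\E\rho_i^2$. The theorem follows from $\|x-T(x)\|^2\le9\sum_i\rho_i^2$.
\end{proof}

\section{Explainable $k$-means with $r$ features per node}\label{sec:ub}
For $r\ge2$ and $d\ge4$, define
\[
t=\left\lfloor\frac{d-4}{r-1}\right\rfloor,\qquad f=d-1-t(r-1)\in\{3,\dots,r+1\}.
\]
\begin{theorem}\label{thm:ub}
Fix $r\ge2$ and $d$ with $f\le2t-1$, a condition that holds for all $d\ge d_0(r)$. A randomized algorithm with polynomial expected running time takes at most $k$ centroids in $\R^d$ and outputs a separating $r$-box tree with stretch $k^{1-(r+1)/d}\,\polylog(k)$.
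\end{theorem}

\begin{corollary}\label{cor:all}
For fixed $r\ge2$ and $d\ge2r+2$, the price for $r$-box trees is at most $k^{1-(r+1)/d'}\polylog(k)$, where $d'\le d+r-2$ is the least integer $d'\ge d$ such that $r-1$ divides $d'-4$.
\end{corollary}
\begin{proof}
Pad the points with zeros to dimension $d'$, where $f=3$ and $t\ge2$.
\end{proof}

For the rest of the section, put $B=k^{1/d}$ and $U=B^{d-r-1}$. The hypothesis gives $t\ge2$, so $d\ge2r+2$ and $U\ge\sqrt k$. For each $j\in[d]$, fix $t$ disjoint subsets of $[d]\setminus\{1,2,3,j\}$ of size $r-1$, called the \emph{contexts} of $j$. The $f$ remaining coordinates other than $j$ are \emph{free}. At least two of the coordinates $1,2,3$ are free.

\subsection{Frames}
We prepare in advance every cut that the tree might use.

\begin{definition}
A \emph{frame} $g=(L,K,j)$ consists of a dyadic \emph{scale} $L$, a closed cube $K$ of side $21L$ with corners in $L\mathbb Z^d$, and a coordinate $j$, such that $Y\cap K$ has diameter at least $L$. Two distinct frames are \emph{neighbors} if their cubes intersect and their scales are within a factor $k$.
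\end{definition}

Each frame contains two centroids at distance between $L$ and $21L$, so there are $O(k^2)$ frames. A set of diameter $O(L)$ meets $O(1)$ frames of scale $L$. We use primes for the parameters of a second frame $g'$.

Each frame receives a \emph{position} $\theta$ in its \emph{middle interval}, the central interval of length $L$ in the $j$-th side of $K$. Define the slab
\[
W_g(s)=\{y\in Y\cap K:|y(j)-\theta|\le3s\}.
\]
We choose the positions in order of non-increasing scale. For $g$, choose $\theta$ uniformly among the values satisfying
\begin{equation}\label{eq:pos}
|Z\cap W_g(s)|\le\Lambda\,(s/L)\,|Z\cap K|
\end{equation}
for every dyadic $s\in[L/k^2,L]$ and every $Z$ that is either $Y$ or $W_{g'}(s)$ for an earlier neighbor $g'$. There are $O(\log^2k)$ conditions. By Markov's inequality, at least half of the middle interval satisfies all of them for a suitable $\Lambda=O(\log^2k)$. Hence each position has density at most $2/L$ given the earlier ones.

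Centroids that are also close to the hyperplane of another frame will need extra protection. For the frame $g$ and dyadic $s\in[L/k,L]$, define
\[
\ell_s(y)=\max\big(\{s\}\cup\{L':\ g'\text{ is a neighbor of }g\text{ and }y\in W_{g'}(s)\}\big).
\]
\begin{lemma}\label{lm:weight}
$\sum_{y\in W_g(s)}\ell_s(y)\lesssim ks^2/L$.
\end{lemma}
\begin{proof}
By \eqref{eq:pos}, $s|W_g(s)|\le\Lambda ks^2/L$. It remains to sum $L'|W_g(s)\cap W_{g'}(s)|$ over neighbors with $L'\ge s$. For each of the $O(\log k)$ earlier neighbors, two applications of \eqref{eq:pos} bound this term by $\Lambda^2ks^2/L$. For a later neighbor, \eqref{eq:pos} for $g'$ bounds it by $\Lambda s|W_g(s)\cap K'|$. These bounds sum to $O(\Lambda s|W_g(s)|)$ on each of $O(\log k)$ scales.
\end{proof}

\subsection{Making a single cut}
Fix all positions and a frame $g=(L,K,j)$.

\subsubsection{Subdividing}
For dyadic $s\le L$, define weights on the centroids by
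\[
\mu_s(y)=\frac1{UL}\sum_{\substack{s'\in[L/k,\,s]\text{ dyadic}\\ y\in W_g(s')}}\ell_{s'}(y),
\qquad\text{and put}\qquad P(s)=\frac{ks^2}{UL^2}.
\]
The weights are non-decreasing in $s$, and $\sum_y\mu_s(y)\lesssim P(s)$ by Lemma~\ref{lm:weight}.

Let $s_0$ be the largest dyadic number at most $L/B$. For each context $S$ of $j$, partition the projection $K_S$ into cubes of side $s_0$. Then repeatedly split a cube of side $s$ and midpoint $c$ into $2^{r-1}$ equal cubes whenever
\[
\sum_{y:\ \|y_S-c\|\le10s}\mu_s(y)>1 .
\]
The cubes that are not split are the \emph{tiles} of $g$. The \emph{shadow} of a tile is the ball of radius $3s$ around its midpoint in $\R^S$.

\begin{lemma}\label{lm:tiles}
The following hold in each context.
\begin{enumerate}
\item The number of tiles of side at most $s$ is $\lesssim P(s)$.
\item Every tile has side at least $L/U$.
\item Tiles with intersecting shadows have sides within a factor $4$. Hence each shadow meets $O(1)$ others.
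\end{enumerate}
\end{lemma}
\begin{proof}
A centroid counts towards $O(1)$ cubes of side $s$, so $\lesssim P(s)$ such cubes are split. There are $O(B^{r-1})=O(P(s_0))$ initial cubes. Summing a geometric series gives Item 1. Item 2 follows from Item 1, because $P(L/U)=k/U^3\le k^{-1/2}$ and $k$ is large.

For Item 3, suppose that tiles of sides $s$ and $s'\le s/8$ have intersecting shadows. Every centroid counted when the parent of the smaller tile was split projects within $3s+24s'\le10s$ of the midpoint of the larger tile. Since $\mu_{2s'}\le\mu_s$, the larger tile would have been split as well.
\end{proof}

For a tile $C$ with context $S$, midpoint $c$ and side $s$, let
\[
D_C(z)=\max\{|z(j)-\theta|,\ \|z_S-c\|\}.
\]
Draw $J=\lceil10\log_2k\rceil$ radii $h$ uniformly from $[s,2s]$. All radii of all tiles and frames are independent. The sets $\{z:D_C(z)\le h\}$ are the \emph{candidate plates} of $C$. Each is a conjunction of $r$ interval conditions.

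\subsubsection{Forbidding}
Fix a tile $C$ of side $s$. A centroid $y\in Y\cap K$ is \emph{live} for $C$ if $D_C(y)\le3s$ and, in every context of $j$, it projects into a tile of side at most $4s$. For dyadic $Q\in[s,L]$, a \emph{brick} is a cell of the grid with side $Q$ in coordinates $1,2,3$ and side $s$ in all other coordinates.

\begin{definition}\label{def:class}
Two live centroids belong to the same \emph{$(C,Q)$-class} if they lie in the same brick and agree on membership in each of the following sets:
\begin{enumerate}
\item the half-space $\{z(j)\le\theta\}$, and the candidate plates of all tiles of $g$ other than $C$;
\item for every neighbor $g'$ with $L'\ge Q$ whose cube meets the brick: the sets $\{z(j')\le\theta'\}$ and $\{|z(j')-\theta'|\le3s\}$, and the candidate plates of all tiles of $g'$ of side at least $s$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:count}
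The number of $(C,Q)$-classes is $\lesssim ULs/Q^2$.
\end{lemma}
\begin{proof}
For a live centroid, record its brick and the $t$ tiles into which it projects. By Lemma~\ref{lm:tiles}, there are $O(1)$ choices of tile in the context of $C$, and $\lesssim P(s)$ choices in each other context. Given the tiles, the brick has $O(1)$ choices in coordinate $j$ and in the context coordinates, and $O((L/Q)^2(L/s)^{f-2})$ choices in the free coordinates.

Given the record, only $\polylog(k)$ of the sets in Definition~\ref{def:class} can contain the centroid. For Item 1 this follows from Item 3 of Lemma~\ref{lm:tiles}. Item 2 involves $O(\log k)$ frames, each with $O(\log k)$ tile sizes. The brick has side $s$ in every context of every frame, so for each size at least $s$ it meets the plates of $O(1)$ tiles. By Claim~\ref{cl:boxes}, the centroids with a given record lie in $\polylog(k)$ classes.

Write $L/s=B\sigma$ with $\sigma\ge1$, so that $P(s)=B^{r-1}\sigma^{-2}$. Up to logarithms, the number of classes is at most
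\[
P(s)^{t-1}\Big(\frac Ls\Big)^{f-1}\frac{Ls}{Q^2}
=B^{(t-1)(r-1)+f-1}\,\sigma^{f+1-2t}\,\frac{Ls}{Q^2}
\le\frac{ULs}{Q^2},
\]
since $(t-1)(r-1)+f-1=d-r-1$ and $f\le2t-1$.
\end{proof}

Call a radius $h$ \emph{safe} for $C$ if
\begin{align}
|h-D_C(y)|&>\frac{\varepsilon s\,\ell_s(y)}{UL}&&\text{for every live }y,\label{eq:s1}\\
\big|h-\min_G D_C\big|,\ \big|h-\max_GD_C\big|&>\frac{\varepsilon Q^2}{UL}&&\text{for every $Q$ and every $(C,Q)$-class }G.\label{eq:s2}
\end{align}
Since $C$ was not split, \eqref{eq:s1} forbids a set of length at most $2\varepsilon s$. By Lemma~\ref{lm:count}, \eqref{eq:s2} forbids a set of length $\lesssim\varepsilon s$. Nothing before this definition depends on $\varepsilon$, so we can fix $\varepsilon=1/\polylog(k)\le1$ such that at most half of $[s,2s]$ is forbidden.

\subsubsection{Cutting}
The forbidden set of $C$ does not depend on the radii of $C$. Hence $C$ has a safe candidate with probability at least $1-2^{-J}$. There are $O(k^3)$ tiles over all frames, so with probability at least $1/2$ all of them have one. We call this event \emph{success}, and we repeat the whole construction until it occurs. This at most doubles the expectation of any nonnegative quantity restricted to success. All probabilities below refer to a single run.

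Select one safe plate for each tile. List the selected plates of $g$, from all contexts together, by non-increasing side of their tiles. The \emph{outcome} $g(z)$ of a point $z$ is the first plate in the list that contains $z$. If there is none, the outcome is ``left'' when $z(j)\le\theta$ and ``right'' otherwise.

Fix a point $y$, and let $\Delta(\rho)$ be the ball of radius $\rho$ around it. A set \emph{cuts} the ball if it contains some but not all of it, and a tile cuts the ball if one of its candidate plates does. The frame $g$ cuts the ball if its half-space or one of its tiles does. It cuts the ball \emph{twice} if two of these objects do.

\begin{lemma}\label{lm:prob}
For distinct frames $g,g'$ and any $\rho,\rho'>0$,
\[
\Pr[g\text{ cuts }\Delta(\rho)]\lesssim\frac\rho L,\qquad
\Pr[g\text{ cuts }\Delta(\rho)\text{ and }g'\text{ cuts }\Delta(\rho')]\lesssim\frac\rho L\cdot\frac{\rho'}{L'}.
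\]
If $\rho\le L/U$, then $\Pr[g\text{ cuts }\Delta(\rho)\text{ twice}]\lesssim U\rho^2/L^2$.
\end{lemma}
\begin{proof}
Condition on all positions, which fixes the tiles, and let $u=|y(j)-\theta|$. A tile of side $s$ cuts the ball with probability at most $2J\rho/s$. Suppose $u>3\rho$. Then the half-space does not cut the ball, and a tile can cut it only if $\rho<s$, $u\le3s$, and $y$ projects into its shadow. There are $O(1)$ such tiles. The conditional probability that $g$ cuts the ball is therefore at most
\[
\psi(u)=\begin{cases}1,&u\le3\rho,\\ O\big(J\rho/\max\{u,L/k\}\big),&u>3\rho.\end{cases}
\]
This bound depends only on the position of $g$, and its average over the middle interval is $\lesssim\rho/L$. The first two statements follow from the density bound on positions and the independence of the radii.

If $\rho\le L/U$, every tile has side at least $\rho$. So for every $u$ only $O(1)$ tiles can cut the ball, and they do so independently, each with probability at most $2JU\rho/L$. Two cuts thus have conditional probability $O(JU\rho/L)\,\psi(u)$.
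\end{proof}

\subsection{Building a decision tree}
Suppose the centroids $Y'$ at a node have diameter in $[4L,8L)$, with $L$ dyadic. Let the diameter be attained in coordinate $j$, where they range from $u$ to $u'$. Choose a frame $g=(L,K,j)$ whose cube contains the $L$-neighborhood of $Y'$ and whose middle interval lies in $[u+L,u'-L]$. Such a frame exists because the cube has side $21L$.

We \emph{apply} $g$ by testing its selected plates in order, and finally its half-space. Points that pass a test leave the list. A test passed by none of the remaining centroids is omitted. At a test passed by all of them, we omit the test and end the list. This splits $Y'$ according to outcome, and we recurse on each part.

The two extreme centroids lie in no plate, since $2s_0<L$. Their outcomes are ``left'' and ``right'', so the recursion makes progress and produces an $r$-box tree $T$ separating $Y$. Every step takes poly-time. A point and a centroid with equal outcomes go to the same part, which gives the following property.
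\begin{itemize}
\item[$(*)$] If $a\in Y$ and $T(x)\ne a$, then some frame $g$ on the path of $x$ has $g(x)\ne g(a)$. The first such frame is applied at a node containing $a$. Its cube therefore contains $T(x)$ and the $L$-neighborhood of $a$.
\end{itemize}

The next lemma finds a substitute for the centroid that a point has lost.

\begin{lemma}\label{lm:sub}
Assume success. Let $y\in Y\cap K$ and $\rho=\|x-y\|<\varepsilon L/U$, and suppose $g(x)\ne g(y)$. Let $Q$ be the least dyadic number with $\rho\le\varepsilon Q^2/(UL)$. Then $\rho>\varepsilon L/U^3$ and $L/U\le Q\le L$. Unless $g$ cuts $\Delta(\rho)$ twice, there is a centroid $a$ such that:
\begin{enumerate}
\item $\|a-y\|\le Q$ and $g(a)=g(x)$;
\item if a frame $g'\ne g$ has $y\in K'$, $Q\le L'\le kL$ and $g'(a)\ne g'(y)$, then $|y(j')-\theta'|<3Q^2/L'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Some selected plate of $g$ contains $x$ or $y$. Otherwise the half-space separates them, so $|y(j)-\theta|\le\rho\le L/U$, and then $y$ lies in the plate of every tile into which it projects.

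Let the first such plate have tile $C$, side $s$ and radius $h$. It contains exactly one of $x,y$, so $|h-D_C(y)|\le\rho$ and $D_C(y)\le3s$. If $y$ projected into a tile of side at least $8s$, the plate of that tile would contain $y$ and come earlier. Hence $y$ is live for $C$, and \eqref{eq:s1} gives
\begin{equation}\label{eq:Q}
Q^2\ge UL\rho/\varepsilon>s\,\ell_s(y)\ge s^2\ge(L/U)^2 .
\end{equation}
Also $Q\le L$, because $\rho<\varepsilon L/U$. This proves the numerical claims.

Let $G$ be the $(C,Q)$-class of $y$. If $y$ is inside the plate, then $\max_GD_C\ge h-\rho$, so $\max_GD_C>h$ by \eqref{eq:s2}. If $y$ is outside, then $\min_GD_C\le h+\rho$, so $\min_GD_C<h$. In either case some $a\in G$ is on the same side of the plate as $x$, and $\|a-y\|\le Q$. On every other test of $g$, the centroid $a$ agrees with $y$ by Definition~\ref{def:class}, and $y$ agrees with $x$ because there is no second cut. Thus $g(a)=g(x)$.

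A frame $g'$ as in Item 2 is a neighbor of $g$. Suppose $|y(j')-\theta'|>3s$. Then the same holds for $a$, so neither centroid lies in a plate of a tile of $g'$ of side less than $s$. They agree on all other tests of $g'$, which contradicts $g'(a)\ne g'(y)$. Hence $y\in W_{g'}(s)$ and $L'\le\ell_s(y)$. By \eqref{eq:Q}, $|y(j')-\theta'|\le3s<3Q^2/L'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Fix $x$ and $y\in Y$ with $\rho=\|x-y\|>0$. Let $R_g=\|T(x)-y\|^2$ if the run succeeds and $g$ is the first frame on the path of $x$ with $g(x)\ne g(y)$. Let $R_g=0$ otherwise. It suffices to show that $\sum_g\E R_g\lesssim U\rho^2$. By $(*)$, only frames with $y\in K$ contribute, and there are $O(1)$ of these per scale. Moreover $R_g=O(L^2)$, and $R_g=0$ unless $g$ cuts $\Delta(\rho)$.

For $L\le U\rho/\varepsilon$, Lemma~\ref{lm:prob} gives $\E R_g\lesssim\rho L$. These terms sum to $\lesssim U\rho^2$.

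By Lemma~\ref{lm:sub}, the other contributing frames have $U\rho/\varepsilon<L<U^3\rho/\varepsilon$, so there are $O(\log k)$ of them. Fix one. The number $Q$ of that lemma is not random, and it satisfies $\rho L\le Q^2\lesssim UL\rho$ and $Q\ge L/k$. The event that $g$ cuts $\Delta(\rho)$ twice contributes $\lesssim U\rho^2$ by Lemma~\ref{lm:prob}.

Outside that event, if $R_g>0$, take the substitute $a$. Either $\|T(x)-y\|=O(Q)$, or $(*)$ applied to $a$ gives a frame $g'\ne g$ with
\[
L'\ge Q,\qquad y\in K',\qquad g'(x)\ne g'(a),\qquad \|T(x)-y\|=O(\min\{L,L'\}).
\]
Such a frame falls into one of three cases.
\begin{itemize}
\item If $g'(x)\ne g'(y)$, then $g'$ cuts $\Delta(\rho)$.
\item If $g'(a)\ne g'(y)$ and $L'\le kL$, then $g'$ cuts $\Delta(3Q^2/L')$, by Lemma~\ref{lm:sub}.
\item If $g'(a)\ne g'(y)$ and $L'>kL$, then $g'$ cuts $\Delta(Q)$.
\end{itemize}
In each case $g$ also cuts $\Delta(\rho)$. Applying Lemma~\ref{lm:prob} and summing over dyadic $L'$ gives
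\begin{align*}
\E R_g&\lesssim U\rho^2+\frac\rho L\Big(Q^2+\sum_{L'}\frac{\rho}{L'}\min\{L,L'\}^2+\sum_{Q\le L'\le kL}Q^2+\sum_{L'>kL}\frac{Q}{L'}L^2\Big)\\
&\lesssim U\rho^2+\frac\rho L\Big(Q^2+\rho L+\frac{QL}k\Big)
\lesssim U\rho^2 .\qedhere
\end{align*}
\end{proof}

\section{Lower Bound}\label{sec:lb}
In this section $r\ge2$ is fixed, $d\ge r+2$ is arbitrary, and constants depend only on $r$. We first analyze an instance with a size parameter $B$, and then choose $B$.

Let $p$ be a prime with $2d<p\le4d$, and let $B$ be a multiple of $p$. Define
\[
\delta=\frac1{2pd^r},\qquad \kappa=\Big\lfloor\frac{(\delta B)^{r-1}}3\Big\rfloor,\qquad m=\Big\lfloor\frac{B^{d-r}}{24pd^{r+2}\ln B}\Big\rfloor .
\]
We assume $B\ge d^{c_r}$, where the constant $c_r\ge3$ is large enough that $\kappa,m\ge1$. Let
\[
V=\Big\{v\in[B]^d:\ \sum_i i\,v(i)\equiv0\pmod p\Big\}.
\]
Each $v\in V$ receives a \emph{label} $(i,a)\in[d]\times[m]$ and contributes the \emph{pair} of data points
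\[
X_v=\Big\{v+\frac{a-1}m e_i,\ \ v+\frac am e_i\Big\},
\]
where $e_i$ is the $i$-th unit vector.

Points of different pairs are at distance at least $1/2$. Indeed, distinct $v,v'\in V$ have $\|v-v'\|_1\ge3$, since $p>2d$. If they differ in a coordinate that neither label uses, the distance is at least $1$. Otherwise an $\ell_1$-distance of at least $1$ remains on at most two coordinates.

A \emph{pattern} assigns values in $[B]$ to some of the coordinates. A \emph{cell} is a pattern on exactly $r$ coordinates. Let $\cD$ be a set of at most $2\kappa$ cells, which we think of as damaged. We use the following terms relative to $\cD$.
\begin{itemize}
\item A pattern on $\ell\le r-1$ coordinates is \emph{bad} if at least $(\delta B)^{r-1-\ell}$ cells of $\cD$ extend it.
\item A pattern is \emph{good} if none of its restrictions, including itself, is bad.
\item A cell is \emph{alive} if deleting some coordinate from it leaves a good pattern.
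\item The \emph{core} $Z(\cD)$ consists of those $v\in V$ for which deleting some coordinate leaves a good pattern.
\end{itemize}
These notions do not depend on the labels. The empty pattern is good. No cell of $\cD$ is alive, whereas every cell obtained by restricting a member of the core is alive.

\begin{lemma}\label{lm:extend}
A good pattern stays good when extended to a new coordinate, for all but at most $B/(2p)$ values of that coordinate. Every alive cell has at least $B^{d-r}/(4p)$ extensions in $Z(\cD)$, and $|Z(\cD)|\ge B^d/(4p)$.
\end{lemma}
\begin{proof}
The extension fails to be good only if some restriction $z$ of the original pattern, on $\ell\le r-2$ coordinates, becomes bad when the new value is added. Each such value accounts for at least $(\delta B)^{r-2-\ell}$ cells of $\cD$ extending $z$, and different values account for different cells. Since $z$ is not bad, there are fewer than $\delta B$ such values. There are at most $d^r$ choices of $z$, which proves the first statement.

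For an alive cell, start from its good restriction and assign the $d-r$ coordinates outside the cell one by one. Each but the last has at least $(1-1/(2p))B$ choices. For the last, $B/p$ values satisfy the congruence defining $V$, and at least $B/(2p)$ of them keep the pattern good. Since $(1-1/(2p))^d\ge1/2$, the second statement follows. Starting from the empty pattern gives the third.
\end{proof}

Call $\cD$ \emph{stable} if, for every alive cell, all $dm$ labels occur among its extensions in $Z(\cD)$. The next lemma says that cascades of damage are short.

\begin{lemma}\label{lm:stable}
The labels can be chosen so that every set of at most $\kappa$ cells is contained in a stable set of at most $2\kappa$ cells.
\end{lemma}
\begin{proof}
Choose the labels independently and uniformly. Starting from a set $\cD_0$ of at most $\kappa$ cells, repeatedly add an alive cell that misses a label. If this continues for $\kappa$ steps, we obtain cells $z_1,\dots,z_\kappa$ and labels $\lambda_1,\dots,\lambda_\kappa$ with the following properties. The cell $z_i$ is alive for $\cD_{i-1}=\cD_0\cup\{z_1,\dots,z_{i-1}\}$, and no extension of $z_i$ in $Z(\cD_{i-1})$ has label $\lambda_i$.

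There are at most $(d^rB^r+1)^{2\kappa}(dm)^\kappa\le B^{5d\kappa}$ choices of $\cD_0$ and of these sequences. Fix a choice in which each $z_i$ is alive as required. The $z_i$ are then distinct, and each $v\in V$ extends at most $d^r$ cells. By Lemma~\ref{lm:extend}, at least $\kappa B^{d-r}/(4pd^r)$ specified members of $V$ must each avoid a specified label. This has probability at most
\[
\exp\Big(-\frac{\kappa B^{d-r}}{4pd^{r+1}m}\Big)\le B^{-6d\kappa}.
\]
By a union bound, for some labeling every such process stops in fewer than $\kappa$ steps.
\end{proof}

\begin{lemma}\label{lm:instance}
If $B^d\le k$, there is a set of at most $2k$ points in $\R^d$ on which every $r$-tree with at most $k$ leaves has competitive ratio at least $B^{d-r-1}/(d^{O(1)}\log^2B)$.
\end{lemma}
\begin{proof}
Take the pairs $X_v$ with the labels from Lemma~\ref{lm:stable}. Add $k-|V|$ single points far from each other and from the pairs. These $k$ clusters have total cost $|V|/(2m^2)$. We show that every tree costs at least $\kappa/8$. The ratio is then at least $\kappa m^2/(4B^d)$, as claimed.

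Call a pair \emph{broken} if its points reach different leaves. If at least $\kappa$ pairs are broken, there are at least $k+\kappa$ incidences between clusters and leaves, and Claim~\ref{cl:cost} gives cost at least $\kappa/8$.

Otherwise, take one cell restricting each $v$ whose pair is broken, and enlarge this set to a stable set $\cD$. No pair of the core $Z=Z(\cD)$ is broken. We claim that all pairs of $Z$ reach the same leaf. Since $|Z|>\kappa$, Claim~\ref{cl:cost} then finishes the proof.

Suppose that they all reach a node whose test is a function $\chi$ of the coordinates $S$, where we may assume $|S|=r$. Then $\chi$ is constant on the projection of each of these pairs. Let $z$ be an alive cell on $S$, and let $i\in S$. By stability, the projected pairs include the $m$ consecutive steps from $z$ to $z+e_i$, so $\chi$ is constant along this chain. This has two consequences.
\begin{enumerate}
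\item For each $v\in Z$, the test gives the answer $\chi(v_S)$ on $X_v$.
\item The function $\chi$ is constant on each line of cells obtained by extending a good pattern on $r-1$ coordinates of $S$, since all cells on that line are alive.
\end{enumerate}
Every alive cell on $S$ lies on such a line, and the line contains a good cell by Lemma~\ref{lm:extend}. Now take two good cells on $S$. Replace their first coordinates by a common value that keeps both good, which Lemma~\ref{lm:extend} allows. Do the same for the other coordinates in turn. No step changes the value of $\chi$, and at the end the two cells coincide. So $\chi$ is constant on the alive cells, and all pairs of $Z$ go to the same child. The claim follows by induction from the root.
\end{proof}

\begin{theorem}\label{thm:lb}
Fix $r\ge2$. For all $k\ge2$ and $d\ge r+2$, there is a data set in $\R^d$ on which every $r$-tree with at most $k$ leaves has competitive ratio $\Omega(k^{1-(r+1)/d}/\polylog(k))$, with constants depending only on $r$. For fixed $d$, the ratio is $\Omega(k^{1-(r+1)/d}/\log^2k)$.
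\end{theorem}
\begin{proof}
We may assume that $k$ is large. If $k^{1/d}\ge2d^{c_r}$, let $B$ be the largest multiple of $p$ that is at most $k^{1/d}$. Then $B\ge(1-1/d)k^{1/d}$, so $B^{d-r-1}\ge k^{1-(r+1)/d}/4$. Since $d\le\log_2k$, Lemma~\ref{lm:instance} gives both statements.

Otherwise, let $d'<d$ be the largest integer with $k^{1/d'}\ge2(d')^{c_r}$. Then $r+2\le d'\le\log_2k$, and
\[
k^{1/d'}\le k^{2/(d'+1)}<4(d'+1)^{2c_r}\le\polylog(k).
\]
The instance in dimension $d'$, padded with zeros, has ratio at least $k/\polylog(k)$.
\end{proof}

\appendix
\section{Helper claims}\label{sec:help}
\begin{claim}\label{cl:boxes}
The points of $\R^d$ have at most $(4N+1)^d$ different membership patterns in $N$ axis-parallel boxes, bounded or not.
\end{claim}
\begin{proof}
On each axis, the at most $2N$ endpoints determine at most $4N+1$ points and open intervals. Membership is constant on products of these pieces.
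\end{proof}

\begin{claim}\label{cl:cost}
A leaf containing $n\ge1$ points at pairwise distance at least $1/2$ has cost at least $(n-1)/8$.
\end{claim}
\begin{proof}
For any center $c$, we have $\sum_i\|x_i-c\|_2^2\ge\frac1n\sum_{i<i'}\|x_i-x_{i'}\|_2^2\ge(n-1)/8$.
\end{proof}

\end{document}
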